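# How Much Can Non-IID Data Change What Decentralized Self-Supervision Learns?

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning on decentralized unlabeled data tolerates severe heterogeneity in practice, although each data source contrasts its samples only against its own. The existing explanations use linear encoders and remove the negative samples from the loss. We prove robustness for the InfoNCE objective itself, with unrestricted encoders and an arbitrary partition of the data among $K$ sources. For any data distribution whose centralized representation is uniform over $d$ dimensions, in the sense of two moment conditions, the decentralized and centralized similarity kernels agree up to relative squared error $O(K/d)$. No overlap or similarity between sources is assumed, and the rate is optimal. In the spherical latent-variable model, we then determine the dependence on the temperature $\tau$: over the worst partition, the fraction of latent features lost is

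$$\Theta\big(\min\{1,\ \tau\log K,\ K/d\}\big).$$

At temperatures of order $1/d$, any partition therefore costs only $O(\log K)$ features. Both results rest on an inequality showing that local negatives also control the similarities between different sources.

## 1 Introduction

Unlabeled data are collected by vehicles, phones and robots, and each collector sees a biased part of the world. Such heterogeneity is a well-known obstacle to decentralized supervised learning (Hsieh et al., 2020). Wang et al. (2023) found that decentralized self-supervised learning (Dec-SSL) is largely insensitive to it. They proposed that the reason is the *uniformity* of self-supervised representations.

Their analysis, and its extension by Chen et al. (2026), treats linear encoders on one family of label-skewed distributions with $K=\Theta(d^{1/20})$ sources. A data-independent regularizer replaces the negative samples, which makes the weighted sum of local objectives equal to the centralized objective. For a contrastive loss this equality fails, since samples from different sources are never compared. Louizos et al. (2024) and Jing et al. (2024) emphasized the mismatch and designed algorithms to correct it. Neither work bounds its effect on the representation. This leaves the question:

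> *If an adversary distributes the data among $K$ sources, how much of the centralized representation can be lost?*

**Contributions.** (i) We show that the decentralized InfoNCE loss dominates a variational form of the centralized loss, for every encoder and partition. (ii) We prove that uniformity implies robustness, without a generative model: a partition changes the solution by no more than the equivalent of $O(K)$ features. (iii) In the spherical latent-variable model, we find the worst-case error up to constants, jointly in the dimension, the temperature and the number of sources.

## 2 Preliminaries and Overview

Let $P$ be the symmetric law of a positive pair $(x,x^+)$, with marginal $\mu$. A **partition** is any decomposition $P=\sum_{k=1}^Kp_kP_k$ into symmetric probability laws with weights $p_k>0$. This covers label skew, input shift and unequal dataset sizes. Write $\mu_k$ for the marginal of $P_k$ and $\mathbb E_k$ for expectation under it. We regard $(k,x)$ as a random pair with law $p_k\,\mu_k(dx)$.

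**Self-supervised representation learning.** An *encoder* is a measurable map $u$ into the unit sphere of $\ell^2$, so all output widths are included. Its similarity kernel is $S_u(x,x')=\langle u(x),u(x')\rangle$. Put $\kappa=1/\tau$. We use the InfoNCE loss (van den Oord et al., 2018) in its many-negatives form (Wang & Isola, 2020):

$$\mathcal L_k(u)=-\kappa\,\mathbb E_{P_k}S_u+\mathbb E_k\log Z_k(x),\qquad Z_k(x)=\mathbb E_{x'\sim\mu_k}e^{\kappa S_u(x,x')}.$$

**Decentralized SSL.** The Dec-SSL objective is $\mathcal L=\sum_kp_k\mathcal L_k$. The centralized objective $\mathcal L^{\rm cen}$ is the case $K=1$. An *$\varepsilon$-minimizer* is an encoder with $\mathcal L(u)\le\inf\mathcal L+\varepsilon$.

### 2.1 Overview of Our Study

**Terminology & setup.** We write $|\cdot|$ for Hilbert norms and $\|\cdot\|$ for $L^2$ norms under $\mu$ or $\mu\otimes\mu$. The centering of a kernel $A$ is $\widetilde A=A-\mathbb E_xA-\mathbb E_{x'}A+\mathbb EA$. The *between-source variance* of a vector-valued function $f$ is

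$$\mathsf B(f)=\sum_kp_k\,|\mathbb E_kf-\mathbb Ef|^2 .$$

**Questions of interest.** (i) What stops local training from confusing the data of different sources? (ii) Does uniformity imply robustness? (iii) What does the worst partition cost? We answer these in §3.1, §3.2 and §4. Related work is in §A and all proofs are in §B.

## 3 Dec-SSL Is Robust to Arbitrary Partitions

### 3.1 Local negatives act as global negatives

For a coupling $Q$ of $\mu$ with itself, let $\mathsf{MI}(Q)=\mathrm{KL}(Q\,\|\,\mu\otimes\mu)$.

**Lemma 3.1 (Domination).** *Take any partition, encoder $u$, coupling $Q$ and $\theta\in\{0,1\}$. Let $m_k=\mathbb E_ku$, $m=\mathbb Eu$ and $f(x)=u(x)-\theta\,\mathbb E[m_k-m\mid x]$. Then*

$$\mathcal L(u)\ \ge\ -\kappa\,\mathbb E_PS_u+\theta\kappa\,\mathsf B(u)+\kappa\,\mathbb E_Q\langle f(x),f(x')\rangle-\mathsf{MI}(Q).$$

For $\theta=0$ the right side does not involve the partition, and $Q$ may pair samples that no source holds together. The case $\theta=1$ exposes an extra penalty on the between-source variance.

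### 3.2 Uniformity implies robustness

**Definition 3.2 (Uniformity).** An encoder $u$ is *$D$-uniform* if, for all vectors $a$ and symmetric Hilbert–Schmidt operators $A$,

$$\mathbb E\langle a,u\rangle^2\le |a|^2/D,\qquad \mathrm{Var}\,\langle u,Au\rangle\le\|A\|_F^2/D^2 .$$

These conditions concern only the pooled data. They hold with $D=d/2$ if $u$ is uniformly distributed on $\mathbb S^{d-1}$ or on $\{\pm d^{-1/2}\}^d$. They also hold for any centered law with Poincaré constant at most $1/(2D)$.

**Theorem 3.3 (Decentralized vs. centralized representations).** *Let $P$ be arbitrary. Suppose $u_*$ minimizes $\mathcal L^{\rm cen}$ over all encoders, is $D$-uniform, and has $\mathbb E_PS_{u_*}\ge\rho_*>0$. For every partition into $K\le D/2$ sources, every $\varepsilon$-minimizer $u$ of $\mathcal L$ satisfies*

$$\|\widetilde S_u-\widetilde S_{u_*}\|^2+\mathsf B(u)\ \le\ C\,\big(K/D^2+\varepsilon\big),$$

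*where $C$ depends only on $\tau$ and $\rho_*$.*

If $u_*$ has $d$ output dimensions, then $\|\widetilde S_{u_*}\|^2\ge(1-1/D)^2/d$. For $D\asymp d$, the relative squared error of a minimizer is thus $O(K/d)$. We show in §B.3 that the order $K/D^2$ cannot be improved.

**Corollary 3.4 (Linear probing).** *In Theorem 3.3, let $\varepsilon\le K/D^2$. Let $y_1,y_2,\dots$ be any orthonormal mean-zero targets in $L^2(\mu)$. Let $\hat y_j$ and $\hat y_j^*$ be their population ridge predictions from $u$ and $u_*$, with an intercept and penalty $\xi/D$. Then*

$$\sum_j\|\hat y_j-\hat y_j^*\|^2\le 2CK/\xi^2 .$$

**Intuition & implication.** However many orthogonal downstream tasks there are, a partition can substantially change only $O(K)$ of them. To first order, local negatives penalize the source means, which span at most $K$ directions. An encoder can discard these directions at cost $O(K/D^2)$. Uniformity then forces all higher moments of the representation to nearly agree across sources.

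## 4 Temperature Sets the Price of Heterogeneity

The constant in Theorem 3.3 depends on $\tau$. We resolve this dependence in a version of the model of Zimmermann et al. (2021).

**Setup.** A clean latent $\bar z$ is uniform on $\mathbb S^{d-1}$. Two views $z,z^+$ are drawn independently given $\bar z$, through an $O(d)$-invariant Markov kernel. The observation $x$ is an arbitrary measurably invertible function of $z$, so we treat encoders as functions of $z$.

The augmentation kernel multiplies spherical harmonics of degree $l$ by a scalar $\alpha_l$. Put $\rho=\alpha_1^2$ and assume a gap $\gamma>0$:

$$\alpha_l^2\le\rho-\gamma\qquad(l\ge2).$$

For example, spherical Brownian motion satisfies this with $\gamma=\rho(1-\rho)$ in every dimension.

**Data heterogeneity.** The partition is arbitrary. Let $\zeta_k=\mathbb E_kz$, and let $\eta_1,\dots,\eta_d$ be the eigenvalues of $\Xi=d\sum_kp_k\zeta_k\zeta_k^\top$. This matrix has rank less than $K$.

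**Definition 4.1 (Fraction of features lost).** For $\Lambda\ge1$, let

$$\mathrm{err}_\Lambda(u)=\inf\big\{\mathbb E|Au+b-z|^2:\ \|A\|_{\rm op}\le\Lambda,\ b\in\mathbb R^d\big\}\in[0,1].$$

**Theorem 4.2 (Price of heterogeneity).** *There are $c,C>0$, depending only on $\gamma$ and $\Lambda$, such that the following holds for $K\ge2$, $C/d\le\tau\le1$ and $\varepsilon\le(\tau d)^{-2}$.*

*(a) For every partition, every $\varepsilon$-minimizer satisfies*

$$\mathrm{err}_\Lambda(u)\le C\min\{1,\ \tau\log K,\ K/d\}.$$

*It also satisfies*

$$d\cdot\mathrm{err}_\Lambda(u)\le C\Big(\sum_j\min\{1,\tau d\,\eta_j\}+\log^2K\Big).\tag{1}$$

*(b) For some partition of the clean latents among $K$ sources, every $\varepsilon$-minimizer satisfies*

$$\mathrm{err}_\Lambda(u)\ge c\min\{1,\ \tau\log K,\ K/d\}.$$

*Both parts also hold for $\varepsilon$-minimizers over any encoder class containing the normalized orthogonal projections $z\mapsto\Pi z/|\Pi z|$.*

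**Intuition & implication.** At a fixed temperature, the worst-case error vanishes exactly when $K=o(d)$. At temperatures of order $1/d$, it vanishes exactly when $\log K=o(d)$. Lowering the temperature thus increases the tolerable number of sources exponentially.

The reason is that a direction is worth discarding once $\eta_j\gtrsim1/(\tau d)$, while a partition can supply only $\sum_j\eta_j=O(\log K)$. By (1), heterogeneity that leaves the source means equal costs $O(\log^2K)$ features throughout the temperature range.

The partition in (b) gives each source one class of a linear multiclass problem, and the lost directions are those that define the classes. So robustness of the representation as a whole does not guarantee robustness on the task used to split the data.

## 5 Extensions

### 5.1 Finitely many negatives

With $N$ independent negatives, the expected InfoNCE loss minus $\log N$ differs from $\mathcal L$ by at most $e^{4/\tau}/N$, uniformly over encoders. Its minimizers are therefore $\varepsilon$-minimizers of $\mathcal L$ with $\varepsilon=2e^{4/\tau}/N$.

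### 5.2 A bound with no assumptions

Let $\mathcal L^{\rm cen}(u,b)$ be the centralized loss with logits $\kappa S_u(x,x')+b(x')$.

**Proposition 5.1.** *For any data, partition, temperature and encoder,*

$$\inf_b\mathcal L^{\rm cen}(u,b)\le\mathcal L(u)\le\mathcal L^{\rm cen}(u)+\log K.$$

Within any architecture, a Dec-SSL minimizer with a scalar logit correction is thus at most $\log K$ nats worse on the pooled task than the best centralized encoder.

### 5.3 The spectral contrastive loss

Consider the local loss $-2\,\mathbb E_{P_k}\langle f(x),f(x^+)\rangle+\|\mathbb E_kff^\top\|_F^2$ of HaoChen et al. (2021).

**Proposition 5.2.** *In the model of §4, for any partition, every minimizer $f:\mathbb S^{d-1}\to\mathbb R^{d+1}$ of the weighted sum of these losses satisfies $d\cdot\mathrm{err}_\infty(f)\le2e^2\gamma^{-2}(1+\log K)^2$.*

## 6 Conclusion

Uniformity makes the decentralized InfoNCE objective robust to arbitrary partitions, and in the spherical model the worst-case error has order $\min\{1,\tau\log K,K/d\}$. These results concern near-minimizers of the population objective and the embedding on which the loss is computed. They do not describe the trajectory of FedAvg with many local steps, or the layers below a projection head.

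# Supplementary Materials

## A Detailed Related Work

**Self-supervised learning.** Wang & Isola (2020) introduced the alignment and uniformity view, and HaoChen et al. (2021) the spectral view. Zimmermann et al. (2021) proved that exact minimizers of centralized InfoNCE recover spherical latents when the loss matches the augmentation law. Robinson et al. (2021) proved that a feature held constant within batches can be suppressed, and Kahana & Hoshen (2022) used this effect to remove domain information. Theorem 4.2(b) is a quantitative instance of that effect.

**Federated self-supervised learning.** Wang et al. (2023) and Chen et al. (2026) analyze linear models without negatives. Louizos et al. (2024) relate local InfoNCE to mutual information conditioned on the source; the upper bound in Proposition 5.1 parallels their decomposition. Jing et al. (2024) share correlation matrices to restore the centralized spectral loss.

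**Our focus.** We study the uncorrected objective. To our knowledge, no earlier work bounds the representation error of InfoNCE with local negatives over arbitrary partitions.

Several of our tools are borrowed. Lemma 3.1 adapts the convexity of the Sinkhorn negentropy (Feydy et al., 2019), and the link between InfoNCE and entropic transport appears in Shi et al. (2023). The form $G$ in §B.2 is the usual dual certificate for optimization over correlation matrices (Journée et al., 2010). Passing from hypercontractivity to bounds on low-degree components follows the level-$k$ inequalities (O'Donnell, 2014).

## B Theoretical Analysis

**Notation.** A prime on a function of $x$ denotes evaluation at $x'$. Kernels are identified with integral operators. The constants $c,C$ may change from line to line. The density $h_k=d\mu_k/d\mu$ is at most $1/p_k$, so $\sum_kp_k\|h_k\|^2\le K$. Jensen's inequality gives $\mathsf B(f)\le\|f\|^2$.

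### B.1 Proof of Lemma 3.1

Let $c_k=\theta(m_k-m)$. For $\omega=(k,x)$, define

$$\phi(\omega)=Z_k(x)^{-1/2}e^{\kappa\langle c_k,u(x)\rangle-\kappa|c_k|^2/2},\qquad H(\omega,\omega')=\phi(\omega)\phi(\omega')\,e^{\kappa\langle u-c_k,\,u'-c_{k'}\rangle}.$$

The kernel $H$ is positive semidefinite. When $k=k'$,

$$H=\frac{e^{\kappa S_u}}{\sqrt{Z_kZ_k'}}\le\frac{e^{\kappa S_u}}2\Big(\frac1{Z_k}+\frac1{Z_k'}\Big).$$

For independent $\omega,\omega'$, the matrix $\mathbb E[H\mid k,k']$ is therefore positive semidefinite with diagonal at most 1. All its entries are then at most 1, so $\mathbb EH\le1$.

Now draw $(x,x')\sim Q$, and draw $k,k'$ independently from their conditional laws given $x$ and $x'$ respectively. This coupling of $\omega,\omega'$ has mutual information $\mathsf{MI}(Q)$. The Donsker–Varadhan inequality bounds the mean of $\log H$ under it:

$$2\,\mathbb E\log\phi+\kappa\,\mathbb E_Q\langle f,f'\rangle\le\mathsf{MI}(Q)+\log\mathbb EH\le\mathsf{MI}(Q).$$

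Finally, $2\,\mathbb E\log\phi=-\sum_kp_k\mathbb E_k\log Z_k+\theta\kappa\,\mathsf B(u)$. ∎

### B.2 Deferred proofs in §3.2

The left side in Theorem 3.3 is at most 5, so we may assume that $D$ exceeds any constant depending on $\tau,\rho_*$. Put

$$S_*=S_{u_*},\quad\Gamma=e^{\kappa S_*},\quad Z(x)=\mathbb E_{x'}\Gamma,\quad\pi=\Gamma/Z(x),\quad F_*=-\kappa\,\mathbb E_PS_*+\mathbb E\Gamma-1 .$$

**Step 1: Moments.** Let $\Sigma=\mathbb E\,u_*^{\otimes2}$. It has trace 1 and operator norm at most $1/D$. Hence $\|S_*\|^2=\|\Sigma\|_F^2\le1/D$ and $|\mathbb Eu_*|^2\le1/D$. By duality, uniformity says that every scalar $g\in L^2(\mu)$ satisfies

$$|\mathbb E[gu_*]|^2\le\|g\|^2/D,\qquad|\mathbb E[g(u_*^{\otimes2}-\Sigma)]|^2\le\|g\|^2/D^2 .$$

Apply these to $g$ times each coordinate of a tensor power of $u_*$, and sum over the coordinates. This gives

$$|\mathbb E[gu_*^{\otimes j}]|\le\frac{\|g\|}{\sqrt D}\quad(j\ge1),\qquad\big|\mathbb E[gu_*^{\otimes j}]-\mathbb E[gu_*^{\otimes(j-2)}]\otimes\Sigma\big|\le\frac{\|g\|}D\quad(j\ge2).$$

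If $\mathbb Eg=0$, it follows that $|\mathbb E[gu_*^{\otimes j}]|\le2\|g\|/D$ for all $j\ge2$. Taking $g=h_k-1$ gives the first bound below. Expanding $\Gamma$ in a power series gives the second:

$$\mathsf B(u_*^{\otimes j})\le4K/D^2\quad(j\ge2),\qquad\|\widetilde\Gamma\|_{\rm op}\le C/D.\tag{2}$$

Also $Z(x)=1+\kappa\langle u_*(x),\mathbb Eu_*\rangle+O(1/D)$ uniformly in $x$. Therefore

$$\|Z-1\|_\infty\le C/\sqrt D,\qquad\|Z-1\|+\|\pi-\Gamma\|\le C/D.\tag{3}$$

**Step 2: Centralized optimality.** Define a quadratic form on $L^2(\mu)$ by

$$G(g)=\mathbb E[\pi A_g]-\mathbb E_PA_g,\qquad A_g=gg'-\tfrac12S_*(g^2+g'^2).$$

It satisfies $|G(g)|\le C\|g\|^2$. For bounded $g$, consider the encoders $(\sqrt{1-tg^2}\,u_*,\sqrt t\,g)$. The derivative of $\mathcal L^{\rm cen}$ along them at $t=0^+$ is $\kappa G(g)$. Optimality of $u_*$ and density give $G\ge0$.

Extend $G$ to vector-valued functions by summing over an orthonormal basis. Every encoder $u$ then satisfies

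$$G(u)=\mathbb E[\pi(S_u-S_*)]-\mathbb E_P(S_u-S_*).\tag{4}$$

In particular $G(u_*)=0$, so every linear functional of $u_*$ lies in the null space of $G$. For large $D$ we also have $G(1)=\mathbb E_PS_*-\mathbb E[\pi S_*]\ge\rho_*/2$.

**Step 3: An encoder with small decentralized loss.** Let $\Pi_0$ project onto the span of the source means $\mathbb E_ku_*$. The variable $|\Pi_0u_*|^2$ has mean $\bar t\le K/D\le1/2$ and variance at most $K/D^2$. Define

$$w=(1-\bar t)^{-1/2}(u_*-\Pi_0u_*),\qquad v=w/|w|,$$

with $v$ a fixed unit vector where $w=0$. Then $\mathbb E_kw=0$ for all $k$, and $|w|\le\sqrt2$. Since $|v-w|=\big|1-|w|\big|\le\big|1-|w|^2\big|$,

$$\|v-w\|^2\le4K/D^2.\tag{5}$$

The kernel $S_0=\langle\Pi_0u_*,\Pi_0u_*'\rangle$ has $\|S_0\|^2=\|\Pi_0\Sigma\Pi_0\|_F^2\le K/D^2$. Moreover,

$$\langle w,w'\rangle-S_*=\frac{\bar tS_*-S_0}{1-\bar t},\qquad\bar t^{\,2}\|S_*\|^2\le K/D^2.$$

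Together with (5), this gives $\|S_v-S_*\|^2\le CK/D^2$. Step 2 gives $G(v)=G(v-w)\le CK/D^2$. By Taylor's theorem, (3) and (4),

$$-\kappa\,\mathbb E_PS_v+\mathbb Ee^{\kappa S_v}-1\le F_*+\kappa G(v)+\frac CD\|S_v-S_*\|+C\|S_v-S_*\|^2\le F_*+\frac{CK}{D^2}.$$

Using $\log Z_k\le Z_k-1$ and expanding the exponential,

$$\mathcal L(v)\le-\kappa\,\mathbb E_PS_v+\mathbb Ee^{\kappa S_v}-1+\sum_{j\ge1}\frac{\kappa^j}{j!}\mathsf B(v^{\otimes j}).$$

Here $\mathsf B(v^{\otimes j})\le2\mathsf B(w^{\otimes j})+2j^22^j\|v-w\|^2$. We have $\mathsf B(w)=0$, and (2) gives $\mathsf B(w^{\otimes j})\le2^j\cdot4K/D^2$ for $j\ge2$. Hence

$$\mathcal L(v)\le F_*+CK/D^2.\tag{6}$$

**Step 4: A lower bound for every encoder.** Fix $u$, and put $\Delta=S_u-S_*$ and $\delta=\|\widetilde\Delta\|$. For a small constant $t>0$, consider

$$Q=1+\widetilde\Gamma+t\widetilde\Delta=\Gamma-(Z-1)-(Z'-1)+(\mathbb EZ-1)+t\widetilde\Delta .$$

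We have $\Gamma\ge e^{-\kappa}$ and $|\widetilde\Delta|\le8$. By (3), $Q$ is positive for small $t$ and large $D$. Its row and column means equal 1, so it is the density of a coupling. By (2) and (3), both $\|Q-\Gamma\|$ and $\|Q-1\|_{\rm op}$ are at most $C/D+t\delta$.

The inequality $\log(Q/\Gamma)\le Q/\Gamma-1$ gives

$$\mathsf{MI}(Q)\le\kappa\,\mathbb E[QS_*]+1-\mathbb E\Gamma+e^\kappa\|Q-\Gamma\|^2 .$$

Take $\theta=1$ in Lemma 3.1. The function $u-f$ has mean zero and $\|u-f\|^2\le\mathsf B(u)\le1$, so

$$\mathbb E_Q\langle f,f'\rangle\ge\mathbb E[QS_u]-3\|Q-1\|_{\rm op}\sqrt{\mathsf B(u)}.$$

The lemma and the AM–GM inequality now yield

$$\mathcal L(u)\ge F_*+\kappa\big(\mathbb E[Q\Delta]-\mathbb E_P\Delta\big)+\tfrac\kappa2\mathsf B(u)-C_1(D^{-2}+t^2\delta^2),\tag{7}$$

where $C_1$ does not depend on $t$. The kernel $1+\widetilde\Gamma-\pi$ has mean zero and norm at most $C/D$. By (4),

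$$\mathbb E[Q\Delta]-\mathbb E_P\Delta\ge G(u)+t\delta^2-\frac CD\|\Delta-\mathbb E\Delta\|.\tag{8}$$

It remains to bound the last norm. The covariance of $u$ has the same nonzero spectrum as $\widetilde S_u$, so its operator norm is at most $1/D+\delta$. With $m=\mathbb Eu$,

$$S_u-\mathbb ES_u=\widetilde S_u+\langle m,u-m\rangle+\langle m,u'-m\rangle.$$

Subtracting the same identity for $u_*$ gives

$$\|\Delta-\mathbb E\Delta\|\le\delta+2|m|\sqrt{1/D+\delta}+2/D\le|m|^2+2\delta+3/D .$$

If $m\ne0$, let $g=\langle m/|m|,u\rangle$. Then $G(g)\le G(u)$ and $\|g-|m|\|^2\le1/D+\delta$. Therefore

$$\tfrac12\rho_*|m|^2\le G(|m|)\le2G(u)+C(1/D+\delta).$$

The error term in (8) is thus at most $(C/D)(G(u)+\delta+1/D)$. Fix $t\le\kappa/(2C_1)$ and take $D$ large. Then (7), (8) and AM–GM give

$$\mathcal L(u)\ge F_*+c\big(\delta^2+\mathsf B(u)\big)-C/D^2 .$$

Comparison with (6) proves Theorem 3.3. ∎

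**Proof of Corollary 3.4.** With penalty $\lambda=\xi/D$, the prediction operator is $\mathrm{Id}-\lambda(\widetilde S_u+\lambda)^{-1}$. By the resolvent identity, the two prediction operators differ by at most $\delta/\lambda$ in Hilbert–Schmidt norm. ∎

### B.3 Deferred proofs in §4

Put $\beta=\kappa/d=1/(\tau d)$. We may assume $\beta\le\gamma/6$ and $d\ge4$. For $b\ge0$, let

$$\Psi(b)=\max_{0\le r<1}\big\{br+\tfrac12\log(1-r^2)\big\}.$$

The maximizer $r=\dot\Psi(b)$ solves $r/(1-r^2)=b$. So $\Psi$ is convex, $0\le\dot\Psi(b)\le b$, and $\ddot\Psi=(1-r^2)^2/(1+r^2)$ is bounded away from zero on $[0,1]$.

Let $g\sim N(0,\mathrm{Id}_d)$, and set

$$\beta_0=\beta\,(\mathbb E|g|)^2/d,\qquad L_0=-\kappa\rho+d\,\Psi(\beta_0).$$

Since $\mathrm{Var}|g|\le1$, we have $\beta(1-1/d)\le\beta_0\le\beta$.

The degree-one component of a function $f$ is $V_fz$, where $V_f=d\,\mathbb E[fz^\top]$. For an encoder $u$, write $V=V_u$ and $W=\|u-Vz\|^2=1-\|V\|_F^2/d$.

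**Lemma B.1 (Lower bounds on the loss).** *Every encoder satisfies*

$$\mathcal L(u)-L_0\ge c\,\beta^2d\cdot\mathrm{err}_1(u),\tag{9}$$

$$\mathcal L(u)-L_0\ge\tfrac\gamma4\,\beta\,\mathrm{tr}(V\Xi V^\top).\tag{10}$$

*Proof.* Expanding $u$ in spherical harmonics gives

$$\mathbb E_PS_u\le|m|^2+\rho-\gamma W.\tag{11}$$

For $0\preceq R\prec\mathrm{Id}$, take standard Gaussians $g,g'$ with cross-covariance $R$. Let $Q$ be the law of $(g/|g|,g'/|g'|)$. Data processing gives $\mathsf{MI}(Q)\le-\frac12\log\det(\mathrm{Id}-R^2)$.

Expand $f(g/|g|)$ in Hermite polynomials in an eigenbasis of $R$. Every term contributes a nonnegative amount to $\mathbb E_Q\langle f,f'\rangle$, and the matrix of degree-one coefficients is $(\mathbb E|g|/d)V_f$. Keeping degrees zero and one,

$$\kappa\,\mathbb E_Q\langle f,f'\rangle-\mathsf{MI}(Q)\ge\kappa|\mathbb Ef|^2+\beta_0\,\mathrm{tr}(RV_f^\top V_f)+\tfrac12\log\det(\mathrm{Id}-R^2).\tag{12}$$

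For (9), use Lemma 3.1 with $\theta=0$ and $R=\dot\Psi(\beta_0V^\top V)$. Let $\sigma_1,\dots,\sigma_d$ be the singular values of $V$. By (11) and (12),

$$\mathcal L(u)\ge-\kappa\rho+\gamma\kappa W+\sum_i\Psi(\beta_0\sigma_i^2).$$

The function $y\mapsto\Psi(\beta_0y)$ is convex, with second derivative at least $c\beta^2$ on $[0,2]$. It therefore exceeds its tangent at $y=1$ by at least

$$c\beta^2\min\{(y-1)^2,|y-1|\}\ge c\beta^2(\sqrt y-1)^2.$$

The tangent has slope at most $\beta^2$, and $\sum_i(\sigma_i^2-1)=-dW$. Hence

$$\mathcal L(u)-L_0\ge(\gamma-\beta)\kappa W+c\beta^2\sum_i(\sigma_i-1)^2.$$

Let $O$ be an isometric polar factor of $V$. Then $\|u-Oz\|^2=W+\frac1d\sum_i(\sigma_i-1)^2$. Since $(\gamma-\beta)\kappa\ge\beta^2d$, the probe $O^\top$ proves (9).

For (10), take $\theta=1$ and $R=\dot\Psi(\beta_0)\,\mathrm{Id}$. Now $\mathbb Ef=m$ and

$$V_f=V-d\sum_kp_k(m_k-m)\zeta_k^\top.$$

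Let $J=\mathsf B(Vz)=\mathrm{tr}(V\Xi V^\top)/d$. Then $J\le2\mathsf B(u)+2W$, and

$$\|V_f\|_F^2\ge\|V\|_F^2-d\big(\mathsf B(u)+J\big)\ge d\big(1-3W-3\mathsf B(u)\big).$$

Lemma 3.1, (11) and (12) give

$$\mathcal L(u)-L_0\ge(\gamma-3\beta)\,\kappa\big(W+\mathsf B(u)\big)\ge\tfrac\gamma4\kappa J.\qquad∎$$

**Lemma B.2 (Loss of a projection).** *Let $\Pi$ be an orthogonal projection of rank $d_1=d-n\ge d/2$, and let $v=\Pi z/|\Pi z|$. Consider the density of $v$ at source $k$ with respect to the uniform law on $\mathbb S^{d_1-1}$. Let $h_{k,l}$ be its degree-$l$ component, and put $F_k(t)=\sum_lt^l\|h_{k,l}\|^2$. Then*

$$\mathcal L(v)\le L_0+C(n+1)\beta^2+\sum_kp_k\log F_k(\kappa/d_1).$$

*Proof.* Let $w=\sqrt{d/d_1}\,\Pi z$. The variance formula for the beta distribution gives

$$\|v-w\|^2\le\mathrm{Var}\,|w|^2=\frac{2n}{d_1(d+2)}\le\frac{4n}{d^2}.\tag{13}$$

The degree-one component of $v$ thus has squared norm at least $1-4n/d^2$. All $\alpha_l^2$ are nonnegative and $\kappa/d^2=\tau\beta^2\le\beta^2$, so $-\kappa\,\mathbb E_PS_v\le-\kappa\rho+4n\beta^2$.

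Let $Y(\kappa)=\mathbb Ee^{\kappa v_1}$, where $v_1$ is one coordinate of a uniform point of $\mathbb S^{d_1-1}$. Put $\nu=d_1/2-1$. By the Funk–Hecke formula, the kernel $e^{\kappa\langle v,v'\rangle}$ has eigenvalues $Y(\kappa)a_l$, with $a_l=I_{\nu+l}(\kappa)/I_\nu(\kappa)$. The Bessel recurrence $I_{s-1}-I_{s+1}=(2s/\kappa)I_s$ implies $0\le a_l\le(\kappa/d_1)^l$. By Jensen's inequality,

$$\mathbb E_k\log Z_k\le\log Y(\kappa)+\log F_k(\kappa/d_1).$$

We bound $Y$ by a ratio estimate of the kind in Amos (1974). The logarithmic derivative $y=\dot Y/Y$ satisfies $\dot y+y^2+(d_1-1)y/\kappa=1$, and $\dot y\ge0$ because it is a variance. So $y\le\dot\Psi(\kappa/(d_1-1))$. Integrating,

$$\log Y(\kappa)\le(d_1-1)\,\Psi\big(\kappa/(d_1-1)\big).$$

The derivative of $s\mapsto s\Psi(\kappa/s)$ has absolute value at most $(\kappa/s)^2$, and $d\Psi(\beta)\le d\Psi(\beta_0)+\beta^2$. Hence $\log Y(\kappa)\le d\Psi(\beta_0)+C(n+1)\beta^2$. ∎

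**Proof of Theorem 4.2(a).** We use the following theorem of Beckner (1992). On a sphere with uniform probability measure, multiplying degree-$l$ harmonics by $r^l$ is a contraction from $L^p$ to $L^q$ whenever $1<p\le q$ and $0\le r\le\sqrt{(p-1)/(q-1)}$.

Take $q=2$ and $p=1+t$. The density at source $k$ has mean 1 and is at most $1/p_k$. With $\lambda_k=\log(1/p_k)$, we obtain

$$F_k(t)\le e^{2t\lambda_k}\qquad(0<t\le1).\tag{14}$$

With $\Pi=\mathrm{Id}$, Lemma B.2 gives $\inf\mathcal L\le L_0+C\beta^2+2\beta\log K$. By (9), $\mathrm{err}_1(u)\le C\tau\log K$.

For (1), we first show that for $0<t\le1$,

$$\log F_k(t)\le t\|h_{k,1}\|^2+e^2t^2(1+\lambda_k)^2.\tag{15}$$

Let $t_k=1/(1+\lambda_k)$. If $t>t_k$, then (15) follows directly from (14). If $t\le t_k$, the terms of degree at least two in $F_k(t)$ sum to at most $(t/t_k)^2F_k(t_k)\le e^2(t/t_k)^2$, and we use $\log F_k\le F_k-1$.

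The function $(1+\log s)^2$ is concave on $[1,\infty)$, so

$$\sum_kp_k(1+\lambda_k)^2\le(1+\log K)^2.\tag{16}$$

Let $\Pi$ remove the $n$ eigenvectors of $\Xi$ with $\eta_j>\beta$. If $n>d/2$, then (1) is trivial. Otherwise, use $\|h_{k,1}\|^2=d_1|\mathbb E_kv|^2$ and (13):

$$\frac\kappa{d_1}\sum_kp_k\|h_{k,1}\|^2=\kappa\,\mathsf B(v)\le2\kappa\,\mathsf B(w)+8n\beta^2\le4\beta\,\mathrm{tr}(\Pi\Xi)+8n\beta^2.$$

Lemma B.2, (15) and (16) give

$$\inf\mathcal L\le L_0+C\beta^2\Big(\sum_j\min\{1,\eta_j/\beta\}+\log^2K\Big).$$

Now (9) proves (1). Since $\Xi$ has rank less than $K$ and $\log^2K\le K$, the bound $CK/d$ follows. ∎

**Proof of Theorem 4.2(b).** Choose integers $q,s\ge1$ with $n=sq\le d/2$ and $(2q)^s\le K$. Divide the first $n$ coordinates into $s$ blocks of size $q$. In each block, record the index and sign of the coordinate of $\bar z$ that is largest in absolute value. This record is the source of $\bar z$. To obtain exactly $K$ sources, split one source into identically distributed copies, which leaves $\mathcal L$ unchanged.

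By symmetry, $\mathbb E[\bar z\mid k]$ vanishes outside the $s$ recorded coordinates. On those coordinates it equals $\pm a$, where

$$a=\frac{\mathbb E\max_{j\le q}|g_j|}{\mathbb E|g|}\ge c\sqrt{\frac{\log(2q)}d}.$$

Also $\zeta_k=\alpha_1\mathbb E[\bar z\mid k]$. Let $\Pi_0$ project onto the first $n$ coordinates, and put $\varphi(q)=q/\log(2q)$. Then

$$\Xi=\frac{\rho da^2}q\,\Pi_0\succeq\frac{c\gamma}{\varphi(q)}\,\Pi_0 .$$

Apply Lemma B.2 with $\Pi=\mathrm{Id}-\Pi_0$. The law of $(k,z)$ is invariant under rotations of the last $d-n$ coordinates. So $v$ is uniform at every source and $F_k\equiv1$. Every $\varepsilon$-minimizer therefore has $\mathcal L(u)\le L_0+Cn\beta^2$, and (10) gives

$$\|V\Pi_0\|_F^2\le C_2\,\beta\varphi(q)\,n .$$

Suppose $\beta\varphi(q)\le c_2:=1/(4C_2\Lambda^2)$. Projecting onto degree one, every probe with $\|A\|_{\rm op}\le\Lambda$ satisfies

$$\mathbb E|Au+b-z|^2\ge\frac{\|AV-\mathrm{Id}\|_F^2}d\ge\frac{(\sqrt n-\Lambda\|V\Pi_0\|_F)^2}d\ge\frac n{4d}.$$

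It remains to choose $q$ and $s$. The hypothesis $\tau\ge C/d$ ensures $\beta\varphi(1)\le c_2$. Let $q$ be the largest integer with $q\le\min\{K,d\}/2$ and $\beta\varphi(q)\le c_2$, and put

$$s=\min\big\{\lfloor\log K/\log(2q)\rfloor,\ \lfloor d/(2q)\rfloor\big\}\ge1.$$

Then $n\ge q$ and $n\ge\frac12\min\{\varphi(q)\log K,\ d/2\}$. By maximality, either $q\ge\min\{K,d\}/4$, or $\varphi(q)\ge\varphi(q+1)/2>c_2/(2\beta)$. In both cases $n\ge c\min\{d,\ \tau d\log K,\ K\}$. ∎

**Sharpness of Theorem 3.3.** At $u_*=z$, the form $G$ has eigenvalue $a_l-\alpha_l^2+\rho-a_1$ in degree $l$, where $a_l$ is computed with $d_1=d$. These eigenvalues are nonnegative because $a_1\le\beta\le\gamma\le\rho$. The loss $\mathcal L^{\rm cen}$ is convex in the similarity kernel, so (4) shows that $z$ is a centralized minimizer. It is $(d/2)$-uniform.

Fix $\tau$, let $d$ be large, and let $2\le K\le d/4$. The construction above with $\Lambda=1$ has $n\ge c\tau K$ and $\|V\Pi_0\|_F^2\le n/4$. Hence

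$$\|\widetilde S_u-\widetilde S_{u_*}\|^2\ge\frac{\|V^\top V-\mathrm{Id}\|_F^2}{d^2}\ge\frac{9n}{16d^2}\ge\frac{c\tau K}{d^2}.$$

### B.4 Deferred proofs in §5

**Finitely many negatives.** Let $\hat Z$ be the average of $e^{\kappa S_u(x,x_j)}$ over the $N$ negatives. After subtracting $\log N$, the loss replaces $\log Z_k$ by $\log(\hat Z+e^{\kappa S_u(x,x^+)}/N)$. By Jensen's inequality, the expected increase is at most $e^{2\kappa}/N$.

Given $k$ and $x$, the ratio $X=\hat Z/Z_k$ has mean 1 and variance at most $e^{2\kappa}/N$, and $X\ge e^{-2\kappa}$. Since $\log X\ge(X-1)-(X-1)^2/X$, the expected decrease is at most $e^{4\kappa}/N$. ∎

**Proof of Proposition 5.1.** The upper bound follows from $p_kZ_k\le\sum_jp_jZ_j$ and $\sum_kp_k\log(1/p_k)\le\log K$.

For the lower bound, take $b(x)=\log\mathbb E[Z_k(x)^{-1/2}\mid x]$. By §B.1 with $\theta=0$, we have $\mathbb Ee^{\kappa S_u+b+b'}=\mathbb EH\le1$. Two applications of Jensen's inequality give

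$$\mathcal L^{\rm cen}(u,b)\le-\kappa\,\mathbb E_PS_u-2\,\mathbb Eb\le\mathcal L(u).\qquad∎$$

**Proof of Proposition 5.2.** The weighted sum of local losses equals the pooled loss plus $\mathsf B(ff^\top)$. The map $f_*=(1,\sqrt{\rho d}\,z)$ has pooled loss $-1-d\rho^2$. By (14) at $t=t_k$ with $\Pi=\mathrm{Id}$, and by (16),

$$\mathsf B(f_*f_*^\top)\le2\sum_kp_k\big(\|h_{k,1}\|^2+\|h_{k,2}\|^2\big)\le2e^2(1+\log K)^2 .$$

Let $T$ be the positive-pair operator, with eigenvalues $\alpha_l^2$. Let $\Pi_f$ project in $L^2$ onto the span of the coordinates of $f$. The pooled loss of $f$ is at least $-\|\Pi_fT\Pi_f\|_F^2\ge-\mathrm{tr}(\Pi_fT^2)$.

Let $E$ be the sum of the squared distances from $1,\sqrt d\,z_1,\dots,\sqrt d\,z_d$ to that span. Since $\Pi_f$ has rank at most $d+1$,

$$\mathrm{tr}(\Pi_fT^2)\le1+d\rho^2-\big(\rho^2-(\rho-\gamma)^2\big)E\le1+d\rho^2-\gamma^2E .$$

Comparing a minimizer with $f_*$ gives $d\cdot\mathrm{err}_\infty(f)\le E\le2e^2\gamma^{-2}(1+\log K)^2$. ∎
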